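# General functional estimation in regression models with many error-prone covariates is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** A method for regression with measurement error is functional if it is valid for every distribution of the unobserved covariates. General functional methods rely on integral equations that become infeasible with many covariates. We ask whether any other approach can avoid this cost. For models specified by a finite-precision simulator, we give a general functional method that runs in polynomial space. We prove that one running in polynomial time exists if and only if PSPACE = BPP. The lower bound uses a specially constructed sequence of logistic models with repeated measures, binary covariates, interactions of order $k$, and normal measurement error of arbitrarily small fixed variance. These models have an exact corrected score with polynomially bounded variance, and they are easy to fit when the distribution of the latent predictors is known. Nevertheless, if $k$ grows faster than the logarithm of the model size, any functional estimator that finds the sign of the coefficient from polynomially many observations can be used to solve every problem in PSPACE. If $k$ is at most logarithmic, a simple corrected score succeeds in polynomial time. No average-case or cryptographic assumption is used.

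**AMS subject classifications:** Primary 62J02; secondary 62G05, 68Q17.

**Keywords and phrases:** Computational complexity, corrected score, functional method, integral equation, interactive proof, measurement error, repeated measures.

## 1. Introduction

Methods for regression with error-prone covariates are of two kinds. Structural methods model the distribution $G$ of the unobserved covariate $X$, and functional methods leave it unrestricted. A basic functional device is the corrected score of Nakamura ([16]) and Stefanski ([21]), a function of the observed data that is conditionally unbiased for the error-free score. Novick and Stefanski ([17]) showed how to compute it by simulation when the score is an entire function and the error is normal. Butucea and Taupin ([6]) treated further regression functions by weighting and deconvolution.

Tsiatis and Ma ([25]) proposed a functional method for general parametric models, and Ma and Carroll ([14]) extended it to semiparametric regression. Functional differencing ([4, 5]) is the corresponding construction for panel data. All of these methods require the solution of an integral equation in the latent variable. Maity and Apanasovich ([15]) pointed out that this is infeasible for multivariate $X$, as in repeated measures studies. They developed Monte Carlo corrected scores as a cheap substitute and observed little loss of accuracy in simulations.

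Their work leaves a basic question open. The integral equation may simply be a poor algorithm, in which case some other functional method could be both general and fast. Alternatively, the cost may be forced by the demand for validity under every $G$.

In this paper we show that the cost is forced, and we identify it. Recall that BPP and PSPACE are the classes of decision problems solvable in randomized polynomial time and in polynomial space. The second contains NP and is believed to be much larger than the first. We call a method general if it handles every finite-precision model that can be estimated at all, with at most a polynomial increase in sample size. We prove that a general functional method exists in polynomial space, and that any such method can be used to solve every problem in PSPACE.

The hard models lack the usual sources of difficulty. They have an exact corrected score of polynomial size, so root-$n$ estimation with polynomial variance is possible under every $G$. The responses narrow the latent predictors to three candidates, so a structural analysis needs no high-dimensional integration. The difficulty comes entirely from not knowing $G$.

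Many computational lower bounds in statistics rest on average-case conjectures, as in [2]. Zhang, Wainwright and Jordan ([26]) obtained one for sparse regression from a worst-case assumption about NP. Like these results, ours applies to all estimators and not to one particular criterion. We know of no earlier PSPACE-completeness theorem for estimation from independent, identically distributed data.

Several of our tools are borrowed. We use the interactive proof for PSPACE of [13, 19, 20], viewed as a game against nature ([18]), together with its round-by-round soundness ([7]). Learning a hard function level by level is an idea of Impagliazzo and Wigderson ([11]), developed in [24] and [9]. The upper bound combines Le Cam's tests between convex sets ([12]) with multiplicative weights ([10]); see [8] for a related polynomial-space solution of large games. The new steps are a regression model whose correction equation encodes the game, and a proof that every functional estimator for this model is a learning algorithm for the game.

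Section 2 defines general functional methods and states the main theorem. Section 3 presents the hard logistic models and compares corrected scores with all polynomial-time estimators. Section 4 contains concluding remarks. The construction and the proofs are in the appendices.

## 2. Methodology

In the general semiparametric regression model of [15], the law of $Y$ given $(X,Z)$ depends on a vector $\mathcal B$ and a function $\theta(\cdot)$. We observe $O=(Y,W,Z)$, where
$$W=X+U$$
and $U$ is independent normal error with known covariance. The law $G$ of the covariates is unknown.

### 2.1. Models and general functional methods

To discuss computation we record all quantities to finitely many digits. A *model of size $q$* is a Boolean circuit with at most $q$ inputs, gates and outputs. It receives a parameter string $\vartheta$, a latent string $x$ and fair coins. It returns an observation $O$, and a rational number $\beta(\vartheta)$ that depends on $\vartheta$ only and is the parameter of interest. Let $K_\vartheta(\cdot\mid x)$ be the law of $O$. The data are independent draws from
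$$P_{\vartheta,G}=\sum_x G(x)K_\vartheta(\cdot\mid x),$$
where $G$ is arbitrary.

In regression, $\vartheta$ lists $\mathcal B$ and the values of $\theta$ on a grid, and $x$ lists the covariates. To exclude degenerate designs, one can instead let $x$ describe a finitely supported covariate law that satisfies the desired moment inequalities.

We call the model *$(n,\varepsilon)$-estimable* if some estimator based on $n$ observations, of any computational cost, satisfies
$$\mathrm{pr}_{\vartheta,G}\{|\widehat\beta-\beta(\vartheta)|\le\varepsilon\}\ge 2/3\quad\text{for all }\vartheta,G.$$
Here $\varepsilon$ has at most $q$ digits.

A *general functional method* receives the circuit, $n$, $\varepsilon$, and a number of observations and coins that is a fixed polynomial in $q$ and $n$. Whenever the model is $(n,\varepsilon)$-estimable, its output must be within $2\varepsilon$ of $\beta(\vartheta)$ with probability at least $2/3$, for all $\vartheta$ and $G$. Neither efficiency nor asymptotic normality is required.

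### 2.2. Computational properties

**Theorem 2.1.** *(a) There is a general functional method that runs in space polynomial in $q$ and $n$. It uses $Cqn$ observations, where $C$ is an absolute constant, and succeeds with probability at least $0.9$.*

*(b) With any general functional method as a subroutine, every problem in PSPACE can be decided in randomized polynomial time.*

*Consequently, a general functional method that runs in polynomial time exists if and only if PSPACE = BPP.*

The proof is given in Appendix D.

**Remark 2.1.** Structural estimation is the case in which $x$ is absent and the covariate law is indexed by $\vartheta$. It can be carried out within the polynomial hierarchy, and hence in polynomial time if P = NP; see Appendix D. Functional estimation cannot be carried out within the polynomial hierarchy unless that hierarchy equals PSPACE.

**Remark 2.2.** Suppose that the statistician has free use of an oracle $\mathcal A$, for example one for global optimization or for exact summation over latent variables. By parts (a) and (b), a general functional method then exists in polynomial time if and only if $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal A}$.

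## 3. Special case: Logistic model with repeated measures

### 3.1. The model and its corrected score

Fix a rational number $\sigma>0$. The model is indexed by a size $m$ and an interaction order $k\ge1$. The covariate $X\in\{-1,1\}^{pk}$ consists of $p$ groups of $k$ coordinates. The predictors are the interactions
$$\xi_l=X_{l1}\cdots X_{lk},\qquad l=1,\dots,p.$$
We observe $W=X+U$, where $U$ is Normal$(0,\sigma^2I)$, and binary responses $Y_0,\dots,Y_L$. Given $X$, the responses are independent of each other and of $W$, with
$$\mathrm{pr}(Y_0=1\mid X)=H(\beta\xi_1),\qquad \mathrm{pr}(Y_j=1\mid X)=H\{\eta_j(\xi)\},\quad j=1,\dots,L. \tag{3.1}$$
Here $H$ is the logistic distribution function. The only unknowns are $\beta\in[-1,1]$ and $G$.

Appendix A specifies $p$, $L$ and the $\eta_j$, all of which depend on $m$ only. The numbers $p$ and $L$ are polynomially bounded in $m$. Each $\eta_j$ is a polynomial in at most four of the $\xi_l$ and satisfies $|\eta_j|\le m$. The probabilities $H(\eta_j)$ can be tabulated in polynomial time. Throughout, $m$ exceeds a suitable absolute constant.

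The error-free score for $\beta$ is $\{(2Y_0-1)\xi_1-\tanh(\beta/2)\}/2$. A function $\psi$ of $(Y_1,\dots,Y_L,W)$ therefore gives a corrected score if it solves
$$E(\psi\mid X)=\xi_1\quad\text{for every value of }X. \tag{3.2}$$
The corresponding estimator is defined by
$$\tanh(\widehat\beta/2)=n^{-1}\sum_{i=1}^n(2Y_{i0}-1)\psi_i, \tag{3.3}$$
with the right side truncated at $\pm\tanh(1/2)$.

**Theorem 3.1.** *In model (3.1) the following hold for all $k$, $n$, $\beta$ and $G$.*

*(a) Equation (3.2) has a solution with $|\psi|\le m^4$. The estimator (3.3) then has root mean squared error at most $3m^4n^{-1/2}$.*

*(b) From $(Y_1,\dots,Y_L)$ one can compute in polynomial time a list of at most three vectors that contains $\xi$ with probability at least $1-L2^{-m}$. If a subroutine supplies the probabilities $\mathrm{pr}_G(\xi=\cdot)$, there is a polynomial-time estimator with root mean squared error at most $9m^8(n^{-1/2}+L2^{-m})$.*

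### 3.2. Hardness of functional estimation

Define
$$\rho=E\tanh^2\{(1+U_{11})/\sigma^2\}\in(0,1).$$
A *quantified Boolean formula of size $m$* has $m$ quantified variables and $m$ clauses of three literals. Deciding whether such a formula is true is PSPACE-complete ([23]).

**Theorem 3.2.** *Let $1/\delta\ge2$ be an integer and suppose that*
$$n\le \delta^2\rho^{-k}/(8p). \tag{3.4}$$
*Let $D$ be any function of $q$ fair coins and $n$ observations from (3.1), with each coordinate of $W$ recorded to $q$ binary digits. Suppose that, for both $\beta=\pm1$ and every $G$, $D$ returns $\beta$ with probability at least $1/2+\delta$.*

*Then a fixed randomized algorithm, with $D$ as a subroutine, decides any quantified Boolean formula of size $m$ with error probability at most $1/3$. Its running time and its number of calls to $D$ are polynomial in $m,k,n,q$ and $1/\delta$.*

Theorems 3.1 and 3.2 are proved in Appendices B and C. The idea is as follows. A valid value of $\xi$ describes one move in a game in which a prover tries to convince a verifier of a claim. The responses show the position before the move or the position after it, each with probability $1/2$. Equation (3.2) thus links the values of $\psi$ at consecutive positions. These links force its value at the initial position to reveal whether the claim is true, and the soundness of the game makes them consistent.

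An arbitrary estimator need not solve (3.2). We show that it must still predict the truth of claims slightly better than chance, and we amplify this advantage.

### 3.3. Performance of corrected scores with respect to all fast methods

Equation (3.2) also has solutions that use $W$ alone. On the support of $X$ the error-free score is a polynomial in $X$, so the Monte Carlo correction of [15, 17] applies. As the Monte Carlo size increases, it replaces $\xi_1$ by $\prod_jW_{1j}$, whose second moment is $(1+\sigma^2)^k$. A better choice for binary covariates is
$$\psi_W=\rho^{-k}\prod_{j=1}^k\tanh(W_{1j}/\sigma^2).$$

**Corollary 3.1.** *In model (3.1), let $k=k(m)\le m$ be computable in time polynomial in $m$.*

*(a) The estimator (3.3) based on $\psi_W$ runs in polynomial time and has root mean squared error at most $3\rho^{-k/2}n^{-1/2}$ for every $G$. If $k=O(\log m)$, the factor $\rho^{-k/2}$ is polynomially bounded in $m$.*

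*(b) Suppose that $k/\log m\to\infty$ and PSPACE $\ne$ BPP. Take any integer $c\ge1$ and any polynomial-time estimator based on $n=m^c$ observations. For infinitely many $m$, there are $G$ and $\beta\in\{-1,1\}$ under which the estimator has the correct sign with probability less than $1/2+m^{-c}$.*

For fixed accuracy, $\psi_W$ needs at most of order $\rho^{-k}$ observations. This matches the threshold (3.4) up to a factor of order $p$. The estimator in Theorem 3.1(a) needs at most of order $m^8$ observations, whatever the value of $k$.

**Remark 3.1.** A nonparametric component can be added to the model for $Y_0$. Any criterion $\mathcal L\{Y_0,\xi_1,\mathcal B,\theta(Z)\}$ is corrected exactly by
$$\tfrac12\sum_{s=\pm1}(1+s\psi)\,\mathcal L\{Y_0,s,\mathcal B,\theta(Z)\}.$$
The lower bound persists for the predictor $\beta\xi_1+\theta(Z)$, since $\theta=0$ is a submodel.

**Remark 3.2.** The covariates need not be binary. Let $X$ range over $\mathbb R^{pk}$, and form $\xi$ from the signs of $X_{lj}+V_{lj}$, where the $V_{lj}$ are independent normal Berkson errors with standard deviation $1/(m+k)$. The joint response probabilities are then entire functions of $X$. The risk bound in Theorem 3.1(a) still holds, by conditioning on $\xi$. Theorem 3.2 also holds; see Step 2 of Appendix C.

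## 4. Discussion

Unless PSPACE = BPP, the integral equations of [14, 25] have no substitute that is both fast and general. A fast method must restrict the model, as corrected scores do, or restrict $G$. In model (3.1) with $k=m$, the Monte Carlo corrected score has exponentially large variance although a corrected score with polynomial variance exists. By Corollary 3.1, no polynomial-time functional method recovers a polynomial sample size there.

The result is a worst-case statement, and the hard models were built for the purpose. It does not show that any particular model in applied use is hard. Its proof also uses covariate laws that are concentrated on special configurations of the interactions. We do not know whether hardness occurs for logistic models with linear predictors and error of fixed variance. Nor have we determined the complexity when $G$ has a bounded density with respect to a given working law.

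## Appendix A: Construction of the model

### A.1. The game

We first recall the protocol of [19, 20]. Let $\Phi=Q_1a_1\cdots Q_ma_m\,C(a)$ be a formula of size $m$. Let $\mathbb F$ be the field with $2^\ell$ elements, where $\ell=\lceil\log_2(12m^3)\rceil$. Writing negation as $1-a$ and conjunction as a product turns $C$ into a polynomial $f_0$ on $\mathbb F^m$ of degree at most $3m$.

Let $a^{j\to c}$ denote $a$ with its $j$th coordinate replaced by $c$. Put $r=m(m+1)$ and define $f_1,\dots,f_r$ by operations of the form
$$f_i(a)=\Gamma_i\{a_j,\,f_{i-1}(a^{j\to0}),\,f_{i-1}(a^{j\to1})\},\qquad j=j(i). \tag{A.1}$$
There is one stage for each quantifier, from $Q_m$ down to $Q_1$. A stage first applies $\Gamma(c,v_0,v_1)=(1-c)v_0+cv_1$ to each of the $m$ variables. This makes the polynomial multilinear without changing it on $\{0,1\}^m$. The stage then applies to its quantified variable $\Gamma=v_0v_1$ for $\forall$, or $\Gamma=1-(1-v_0)(1-v_1)$ for $\exists$.

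Every $f_i$ has degree at most $3m$ in each variable. The polynomial $f_r$ is constant and equals the truth value of $\Phi$.

A *question at level $i$* is $\omega=(\Phi,i,a,l)$, with $1\le i\le r$, $a\in\mathbb F^m$ and $1\le l\le\ell$. Its *answer* $F(\omega)$ is the $l$th bit of $f_i(a)$. The game for $\omega$ is played one bit at a time, as follows.

1. The prover sends a bit $b$ and then an element $v\in\mathbb F$. The verifier checks that the $l$th bit of $v$ is $b$. The current claim is $f_i(a)=v$.
2. While the current claim is $f_{i'}(a)=v$ with $i'\ge1$, the prover sends a univariate polynomial $g$ of degree at most $3m$. With $j=j(i')$, the verifier checks that $v=\Gamma_{i'}\{a_j,g(0),g(1)\}$. It then draws a challenge $c\in\mathbb F$ with $\ell$ fair coins. The new claim is $f_{i'-1}(a^{j\to c})=g(c)$.
3. The verifier checks the final claim about $f_0$ directly.

Play continues after a failed check. A complete transcript is *accepted* if all checks pass. We append prover bits, which are ignored, so that all games have the same even length $T=O(m^3\log m)$.

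The *honest prover* sends $b=F(\omega)$, $v=f_i(a)$ and the polynomials $g(c)=f_{i'-1}(a^{j\to c})$. It is always accepted. By (A.1) and interpolation, its messages at level $i$ can be computed from polynomially many values of $f_0,\dots,f_{i-1}$.

**Lemma A.1.** *For each question there is a function $\Lambda$ from nonempty partial transcripts to $[0,2]$ such that:*

*(i) $\Lambda(b)=1\{b\ne F(\omega)\}$ for a transcript consisting of one bit $b$;*

*(ii) later prover bits leave $\Lambda$ unchanged;*

*(iii) a fair coin leaves $\Lambda$ unchanged in expectation;*

*(iv) $\Lambda=0$ on accepted transcripts.*

*Proof.* If $b=F(\omega)$, put $\Lambda=0$. Suppose that $b\ne F(\omega)$. Call the game *lost* if a check has failed or the current claim is false. It is lost after step 1, whatever $v$ is sent.

Consider a round that begins lost. Given $g$, let $\mathcal E$ be the set of challenges after which the game is still lost. If some check has failed, then $\mathcal E=\mathbb F$. Otherwise $g$ differs from the honest polynomial, so the two agree at no more than $3m$ points. In both cases $|\mathcal E|\ge|\mathbb F|-3m$.

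Consider a modified verifier that draws each challenge uniformly from $\mathcal E$. Let $\Lambda$ be the likelihood ratio of the coins seen so far, under this verifier relative to the fair one. Properties (i)–(iii) are immediate. The modified verifier never accepts, which gives (iv). Finally, $\Lambda\le(1-3m/|\mathbb F|)^{-r}\le2$, because $3mr\le|\mathbb F|/2$. ∎

### A.2. Positions and moves

A *position* is a pair $(\omega,u)$, where $u$ is a string of $t\le T$ symbols from $\{01,10,11\}$. The first digits of these symbols form the transcript, and $\Lambda(u)$ refers to that transcript. We code a position as a binary string of fixed length: the code of $\omega$, then $u$, then $T-t$ blank pairs $00$.

A *move* from $(\omega,u)$ specifies a product of Bernoulli laws on such strings. All digits equal those of $(\omega,u)$, except in pair $t+1$. There are three kinds of move.

- If it is the prover's turn, there are two moves. The probabilities of a one in pair $t+1$ are $(0,\tfrac12)$ for sending 0 and $(\tfrac12,0)$ for sending 1.
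- If it is the verifier's turn, there is one move, with probabilities $(\tfrac14,\tfrac13)$.
- If $t=T$ and the transcript is accepted, there is one *stopping* move, the point mass at $(\omega,u)$.

For a verifier's move, the pair is blank with probability $\tfrac34\cdot\tfrac23=\tfrac12$. Given that it is not blank, its first digit is a fair coin. Thus every move other than a stopping move has the law
$$\tfrac12(\text{point mass at the current position})+\tfrac12(\text{law of the next position}). \tag{A.2}$$

The *sign* of a move is $s=(2b-1)(-1)^t$, where $b$ is the first bit of the transcript. When $t=0$, $b$ is the bit being sent. Each position has positive probability under at most three moves: at most one leading to it and at most two leaving it. These moves can be listed in polynomial time.

**Lemma A.2.** *There is a function $\phi$ with $|\phi|\le4(2T+1)$ whose expectation under every move equals the sign of that move.*

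*Proof.* Put $\phi(\omega,\emptyset)=(2T+1)\{2F(\omega)-1\}$. For $t\ge1$, put
$$\phi(\omega,u)=(2b-1)(-1)^t\{2(T-t)+1-2(2T+1)\Lambda(u)\}. \tag{A.3}$$
Set $\phi=0$ on strings that are not positions. The bound follows from $0\le\Lambda\le2$.

By Lemma A.1(i), $2F(\omega)-1=(2b-1)\{1-2\Lambda(b)\}$ for either value of $b$. Hence (A.3) also holds at $t=0$, with $\Lambda(\emptyset)$ read as $\Lambda(b)$. By (A.2) and properties (ii) and (iii), the expectation of $\phi$ under a move of sign $s$ with $t<T$ is
$$\tfrac s2\big[\{2(T-t)+1\}-\{2(T-t)-1\}\big]=s,$$
since the terms in $\Lambda$ cancel. For a stopping move it is $s$ by property (iv). ∎

### A.3. The regression functions

Give each move a unique binary description of fixed length. Take a polynomial-size circuit, with gates of fan-in at most two, that tests whether its input describes a move. Let it also output the sign of the move and, for each digit of the position code, three bits naming its probability in $\{0,\tfrac14,\tfrac13,\tfrac12,1\}$. Such a circuit can be constructed in polynomial time, because it only performs the verifier's checks and never evaluates $F$ or $\Lambda$.

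Let $\xi\in\{-1,1\}^p$ consist of $\xi_1$, the circuit inputs, and one coordinate for each gate. Call $\xi$ *valid* if all gate values are correct, the test passes, and $\xi_1$ is the sign of the move. Valid vectors correspond one-to-one to moves. Validity is a conjunction of polynomially many conditions, each involving at most three coordinates.

We define independent *ideal responses* $Y^*_1,\dots,Y^*_L$, with success probabilities $\alpha_j(\xi)$, in two groups.

- The *block* has one response for each digit of the position code. Its probability is the one named by the corresponding three coordinates of $\xi$. Unused names mean probability zero.
- There is one *alarm* for each condition, each $l\le p$ and each $e=\pm1$. It equals one exactly when the condition is violated and $\xi_l=e$.

If $\xi$ is valid, no alarm sounds and the block has the law of the corresponding move. If $\xi$ is invalid, the alarms determine $\xi$.

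Finally, define $\eta_j$ by
$$H\{\eta_j(\xi)\}=2^{-m}+(1-2^{1-m})\alpha_j(\xi).$$
Then $\eta_j$ depends on at most four coordinates and $|\eta_j|\le m$. The actual responses are distributed as the ideal responses, each flipped independently with probability $2^{-m}$.

## Appendix B: Proof of Theorem 3.1

*Part (a).* If no alarm sounds, let $\phi^*$ be $\phi$ evaluated at the block. Otherwise let $\phi^*$ be the value of $\xi_1$ shown by the alarms, or zero if their pattern is impossible. By Lemma A.2, $E\{\phi^*(Y^*)\mid X\}=\xi_1$ for every $X$.

Let $\mathsf N$ be the operator that averages a function over the random flips. It is the $L$th tensor power of a $2\times2$ matrix whose inverse has absolute row sums $(1-2^{1-m})^{-1}$. Put $\psi=\mathsf N^{-1}\phi^*$. Then $\psi$ solves (3.2), and for large $m$,
$$|\psi|\le4(2T+1)(1-2^{1-m})^{-L}\le m^4.$$

Write $\tau=\tanh(\beta/2)$. Since $E(2Y_0-1\mid X)=\tau\xi_1$, each summand in (3.3) has mean $\tau$. The function $2\tanh^{-1}$ has Lipschitz constant less than 3 on the truncation interval. The risk bound follows.

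*Part (b).* If an alarm sounds, list the vector shown by the alarms, if there is one. Otherwise list the valid vectors of the moves that give positive probability to the observed block. The list has at most three entries and contains every $\xi$ under which the observed vector is a possible ideal response. It therefore contains the true $\xi$ unless a flip occurred.

Let $\mu(y)=E_G(\xi_1\mid Y^*=y)$, with $\mu(y)=0$ if $y$ has probability zero. This is a ratio of two sums of at most three terms, so it can be computed with the subroutine. Put $I=E\mu^2(Y^*)$. From
$$1=E\{\xi_1\phi^*(Y^*)\}=E\{\mu(Y^*)\phi^*(Y^*)\}$$
we obtain $I\ge m^{-8}$. Also $E\{(2Y_0-1)\mu(Y^*)\}=\tau I$.

Let $A$ and $B$ be the sample means of $(2Y_0-1)\mu$ and $\mu^2$, computed from the actual responses. Their root mean squared distances from $\tau I$ and $I$ are at most $n^{-1/2}+2L2^{-m}$ and $n^{-1/2}+L2^{-m}$. The estimator $\widehat\tau=A/\max(B,m^{-8})$ satisfies
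$$|\widehat\tau-\tau|\le m^8(|A-\tau I|+|B-I|).$$
Truncating and inverting as in (3.3) completes the proof. ∎

## Appendix C: Proofs of Theorem 3.2 and Corollary 3.1

Fix the formula $\Phi$. If $n(L+p)2^{-m}>\delta/4$, exhaustive evaluation of $\Phi$ already meets the stated time bound. We therefore assume that
$$n(L+p)2^{-m}\le\delta/4. \tag{C.1}$$

The algorithm builds programs for $f_1,\dots,f_r$ in turn. In Steps 1–5 we fix a level $i$, and assume that $f_0,\dots,f_{i-1}$ can be evaluated and that random draws are exact. Step 6 removes these assumptions.

*Step 1: A covariate law.* Let $\pi^1$ and $\pi^0$ be explicitly given distributions on polynomially many questions at level $i$, with answers 1 and 0 respectively. Let $\nu^b_t$ be the law of the position after $t$ steps of honest play, starting from $\omega\sim\pi^b$. We identify $\nu_0^b$ with $\pi^b$.

By (A.2), the honest moves at time $t<T$ have average law $(\nu_t^b+\nu_{t+1}^b)/2$. The stopping moves have average law $\nu_T^b$. Recall that $T$ is even.

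- Give weight 2 to each even time $t<T$ and weight 1 to stopping. These moves have sign $2b-1$, and their weighted laws sum to $\nu_0^b+\cdots+\nu_T^b$.
- Give weight 2 to each odd time. These moves have the opposite sign, and their weighted laws sum to $\nu_1^b+\cdots+\nu_T^b$.

Put $\nu=\sum_{t=1}^T(\nu^0_t+\nu^1_t)$. Collecting the moves by sign shows that
$$Q_{+}=\frac{\pi^1+\nu}{2T+1},\qquad Q_{-}=\frac{\pi^0+\nu}{2T+1} \tag{C.2}$$
are mixtures of moves of sign $+1$ and $-1$ respectively. Both can be sampled by simulating honest play.

Define $G$ as follows. Draw a fair sign $s$, and then a move from the mixture that gives $Q_s$. Let $\xi$ be its valid vector, and draw $X$ uniformly from the vectors with these interactions.

*Step 2: Removing $W$ and the flips.* Let $\bar f$ be the average of the Normal$(1,\sigma^2)$ and Normal$(-1,\sigma^2)$ densities. One coordinate of $W$, given the covariate value $x$, has density
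$$\bar f(w)\{1+x\tanh(w/\sigma^2)\}. \tag{C.3}$$
Under $G$, group $l$ of $W$ therefore has conditional density
$$\Big\{\prod_j\bar f(w_j)\Big\}\Big\{1+\xi_l\prod_j\tanh(w_j/\sigma^2)\Big\}$$
given $\xi$. The groups are conditionally independent of each other and of the responses.

Condition on the interactions of all $n$ subjects. By (3.4), the chi-squared divergence of their measurements from independent $\bar f$ variables is
$$(1+\rho^k)^{np}-1\le\delta^2/4.$$
The total variation distance is thus at most $\delta/4$.

By (C.1), the probability that any response is flipped is at most $\delta/4$. The same bound also covers sign changes caused by the Berkson errors of Remark 3.2, because $ke^{-(m+k)^2/2}\le2^{-m}$.

Consider now the simplified experiment in which each subject has:

- a fair sign $s$, with $\mathrm{pr}(Y_0=1\mid s)=H(\beta s)$;
- a block drawn from $Q_s$, independently of $Y_0$ given $s$, and no alarms;
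- measurements drawn independently from $\bar f$.

In this experiment $D$ returns $\beta$ with probability at least $1/2+\delta/2$, for both $\beta=\pm1$. We may assume that $D$ always returns $\pm1$.

*Step 3: A weak predictor.* Let experiment $(\beta,j)$ be the simplified experiment, except that the first $j$ subjects receive blocks from $Q_-$ regardless of their signs. Let $d_{\beta j}$ be the probability that $D=1$ in it. Then $d_{1,0}-d_{-1,0}\ge\delta$. Also $d_{1,n}=d_{-1,n}$, because when $j=n$ each $Y_0$ is a fair coin independent of the other observed data. Hence
$$\sum_{\beta=\pm1}\sum_{j=1}^n\beta\,(d_{\beta,j-1}-d_{\beta j})\ge\delta. \tag{C.4}$$

Draw $(\beta,j)$ uniformly. Draw a data set from experiment $(\beta,j)$, conditional on subject $j$ having sign $+1$, and draw the coins of $D$. Hold all of these fixed. Define $h(\omega)$ to be the indicator that $D$ returns $\beta$ when the block of subject $j$ is replaced by $(\omega,\emptyset)$.

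Write $\pi^b(h)$ for the mean of $h$ under $\pi^b$. By (C.2), the $(\beta,j)$ term of (C.4) equals
$$\frac{E\{\pi^1(h)-\pi^0(h)\mid\beta,j\}}{2(2T+1)}.$$
Consequently $E\{\pi^1(h)-\pi^0(h)\}\ge\delta/n$. Put $\gamma=\delta/(8n)$. Since the difference is at most one, the inequality
$$\pi^1(h)-\pi^0(h)\ge4\gamma \tag{C.5}$$
holds with probability at least $4\gamma$. It can be checked exactly, so repeated draws find such an $h$ with high probability in polynomial time.

Now let $\pi$ be any explicitly given distribution on polynomially many questions at level $i$, and let $w=\pi(F=1)$. If $|w-1/2|\ge\gamma$, a constant predicts $F$ with accuracy at least $1/2+\gamma$. Otherwise apply (C.5) to the two conditional distributions of $\pi$. The accuracy of $h$ is then
$$w\pi^1(h)+(1-w)\{1-\pi^0(h)\}\ge\tfrac12+2\gamma-|w-\tfrac12|\ge\tfrac12+\gamma.$$

Each predictor is described by at most $S$ bits, which give a constant or else one data set, the coins, $\beta$ and $j$. The number $S$ is polynomial in $m,k,n,q$ and does not depend on $\pi$ or $i$. Evaluating a predictor takes at most one call to $D$ and no values of $f_0,\dots,f_{i-1}$.

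*Step 4: Boosting.* This step follows [10] and [3]. Draw $N$ training questions $(\Phi,i,a,l)$ with $(a,l)$ independent and uniform. Compute their answers from (A.1), and give each question weight one.

Repeat the following $J=\lceil\gamma^{-2}\log N\rceil+1$ times. Obtain a predictor from Step 3 for the normalized weights. Multiply each weight by $1-\gamma$ if the question is answered correctly, and by $1+\gamma$ otherwise.

Each round multiplies the total weight by at most $1-2\gamma^2\le(1-\gamma^2)^2$. A question answered wrongly in at least half of the rounds has final weight at least $(1-\gamma^2)^J$. Its existence would imply $1\le N(1-\gamma^2)^J$, which is false. The majority vote of the $J$ predictors is therefore correct on all training questions.

For the fixed function $D$ there are at most $2^{SJ}$ such majority votes. Let $\alpha=\{10\ell(3m^2+1)\}^{-1}$. The probability that some vote with error rate above $\alpha$ on uniform questions fits all the training questions is at most $2^{SJ}e^{-\alpha N}$. Since $J$ is logarithmic in $N$, a polynomial $N$ makes this probability at most $1/(100r)$.

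Outside this event, the vote gives all $\ell$ bits of $f_i(a)$ correctly, except on a fraction at most $\{10(3m^2+1)\}^{-1}$ of the points $a$.

*Step 5: From most points to every point.* We use the interpolation argument of [1]. Given $a$, draw $a'$ uniformly from $\mathbb F^m$. Evaluate the vote at $a+ca'$ for $3m^2+1$ distinct nonzero values of $c$. Each of these points is uniform, so all the values are correct with probability at least $0.9$.

The polynomial $c\mapsto f_i(a+ca')$ has degree at most $3m^2$. Interpolation at $c=0$ then gives $f_i(a)$. Taking the most frequent result over independent repetitions makes the error probability exponentially small. This is our program for $f_i$.

*Step 6: Induction.* The polynomial $f_0$ can be evaluated directly. Steps 1–5 construct the program for $f_i$ from polynomially many calls to $D$ and to the earlier programs. The finished program consists of stored data sets and calls only $D$. Its running time is therefore bounded by one polynomial for all $i$, and the costs of the $r$ levels add rather than multiply.

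There are four sources of error. The exceptional events in Step 4 have total probability at most $0.01$. Polynomially many draws make the total failure probability in Step 3 at most $0.01$. Enough repetitions in Step 5 make the probability of any wrong evaluation at most $0.01$. Generating the random draws to polynomial precision changes the law of the entire run by at most $0.01$.

With probability at least $0.96$, the last program therefore returns $f_r$, the truth value of $\Phi$. This proves Theorem 3.2. ∎

*Proof of Corollary 3.1.* The density $\bar f$ is even, and $\int\bar f(w)\tanh^2(w/\sigma^2)\,dw=\rho$. By (C.3), $E(\psi_W\mid X)=\xi_1$ and $E(\psi_W^2\mid X)=\rho^{-k}$. Part (a) follows as in Appendix B.

If part (b) failed, the sign of the estimator would satisfy the hypothesis of Theorem 3.2 with $\delta=m^{-c}$ for all large $m$. Condition (3.4) holds for large $m$ because $k/\log m\to\infty$. Quantified Boolean formulas could then be decided in BPP, a contradiction. ∎

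## Appendix D: Proofs of Theorem 2.1 and Remark 2.1

*Part (a).* Call $\vartheta$ and $\vartheta'$ *distant* if $|\beta(\vartheta)-\beta(\vartheta')|>2\varepsilon$. Fix a distant pair. By estimability, $P_{\vartheta,G}^n$ and $P_{\vartheta',G'}^n$ are at total variation distance at least $1/3$ for all $G$ and $G'$. Hence the largest affinity
$$A=\max_{G,G'}\sum_o\{P_{\vartheta,G}(o)P_{\vartheta',G'}(o)\}^{1/2}$$
satisfies $A^n\le(8/9)^{1/2}$.

For $\mathbf x=(x_1,\dots,x_n)$, let $K^{\mathbf x}_\vartheta$ be the product of the laws $K_\vartheta(\cdot\mid x_i)$. Under any mixture of these products, the conditional law of each observation given the earlier ones has the form $P_{\vartheta,G}$. By induction, any mixture of the $K_\vartheta^{\mathbf x}$ and any mixture of the $K_{\vartheta'}^{\mathbf x'}$ have affinity at most $A^n$. Their total variation distance is thus at least $1-(8/9)^{1/2}$, which exceeds $\Delta=1/20$.

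For a test $\varphi$ on batches of $n$ observations and a pair $g=(\mathbf x,\mathbf x')$, put
$$u(g,\varphi)=K_{\vartheta'}^{\mathbf x'}\varphi-K_\vartheta^{\mathbf x}\varphi\in[-1,1].$$
Let $\lambda=\Delta/4$ and $R=32nq/\Delta^2$. For $t=1,\dots,R$, define recursively
$$w_t(g)=\prod_{s<t}\{1-\lambda u(g,\varphi_s)\},\qquad
\varphi_t(\mathbf o)=1\Big[\sum_gw_t(g)\{K_{\vartheta'}^{\mathbf x'}(\mathbf o)-K_\vartheta^{\mathbf x}(\mathbf o)\}>0\Big]. \tag{D.1}$$

The test $\varphi_t$ attains the total variation distance between two mixtures, so the $w_t$-weighted mean of $u(g,\varphi_t)$ is at least $\Delta$. There are at most $4^{nq}$ pairs $g$. Using $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, we obtain for every $g$
$$\exp\Big\{-\lambda\sum_{t\le R}u(g,\varphi_t)-\lambda^2R\Big\}\le w_{R+1}(g)\le4^{nq}e^{-\lambda\Delta R}.$$
The average $\varphi_{\vartheta\vartheta'}=R^{-1}\sum_t\varphi_t$ therefore satisfies
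$$\min_{\mathbf x'}K_{\vartheta'}^{\mathbf x'}\varphi_{\vartheta\vartheta'}-\max_{\mathbf x}K_\vartheta^{\mathbf x}\varphi_{\vartheta\vartheta'}\ge\Delta/2. \tag{D.2}$$

Split the data into $Cq$ batches of size $n$. Retain a parameter $\vartheta$ if, for every test $\varphi$ constructed from a distant pair, the batch average of $\varphi$ is within $\Delta/5$ of the interval
$$\Big[\min_{\mathbf x}K^{\mathbf x}_\vartheta\varphi,\ \max_{\mathbf x}K^{\mathbf x}_\vartheta\varphi\Big].$$
Return $\beta(\vartheta)$ for the first retained parameter, or zero if there is none.

There are at most $4^q$ tests. By Hoeffding's inequality, for a suitable $C$ all batch averages are within $\Delta/5$ of their expectations with probability at least $0.9$. On that event the true parameter is retained, and by (D.2) no parameter distant from it is retained.

To bound the space, evaluate (D.1) recursively and recompute each value when it is needed. The recursion has depth $O(R)$. Each level stores a few indices and exact rational partial sums, all with polynomially many digits. The probabilities $K_\vartheta(o\mid x)$ are found by enumerating the coins. The remaining sums, maxima and searches also range over strings of polynomial length. The method therefore runs in polynomial space.

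*Part (b).* Take model (3.1) with $k=m$ and $\beta\in\{-1,1\}$, and record $W$ to $m$ digits. A polynomial-size circuit, constructible in polynomial time, simulates one observation to within $2^{-m}$ in total variation for every $X$. By Theorem 3.1(a) and Markov's inequality, this circuit is $(m^9,1/4)$-estimable for large $m$.

Apply a general functional method to it. The method uses polynomially many observations and is within $1/2$ of $\beta$ with probability at least $2/3$. On data from (3.1) itself, it therefore gives the correct sign with probability at least $0.6$ for large $m$. Condition (3.4) holds with $\delta=0.1$, since $\rho^{-m}$ grows exponentially. Theorem 3.2 now gives part (b).

Since BPP $\subseteq$ PSPACE, a polynomial-time method implies that the two classes are equal. Conversely, each output digit of the method in part (a) is a PSPACE predicate of its input. If PSPACE = BPP, all the digits can be computed in randomized polynomial time with total error probability at most $0.1$. This gives a general functional method that runs in polynomial time. ∎

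*Proof of Remark 2.1.* When $x$ is absent, the likelihood of $Cqn$ observations is proportional to the number of coin strings that produce them. By Stockmeyer's theorem ([22]), the number of inputs accepted by a circuit can be approximated within a factor 2 in the polynomial hierarchy. Maximizing this approximation over $\vartheta$ is also within the hierarchy, and gives a parameter whose likelihood is at least one quarter of that of the true parameter.

Apply Markov's inequality to the square root of the likelihood ratio. A given parameter distant from the truth reaches this level with probability at most $2(8/9)^{Cq/2}$. For large $C$, a union bound over at most $2^q$ parameters completes the proof. ∎
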